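\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.4in]{geometry}

\def\bp{\vec p}
\def\rk{\mathrm{rk}}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}

\title{Beyond GARP: Testing Combinatorial Bids for Gross Substitutes is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The generalized axiom of revealed preference ({\sc garp}) forces a bidder in a combinatorial auction to act as if she had some valuation function, and it can be checked in polynomial time. The classical efficiency guarantees for ascending auctions require more, namely a valuation with the gross substitutes property. We prove that deciding whether a finite list of bids is consistent with such a valuation is NEXP-complete. Here the bidder is quasilinear, the items are indivisible, and their number is part of the input. Hardness persists when the bids satisfy {\sc garp}, the prices are ascending and polynomially bounded integers, and an additive error of one unit is tolerated. Consequently, with no complexity assumption, no polynomial time activity rule admits exactly the bids of gross substitutes bidders, and neither consistency nor inconsistency always has a short, efficiently checkable certificate. For submodular valuations the answer depends upon the prices: the test is equivalent to {\sc garp} when they ascend, and is EXP-complete in general.
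\end{abstract}

\section{Introduction}

The aim of revealed preference theory, which began with Samuelson~\cite{Sam38}, is to turn a hypothesis about preferences into a test on observed choices. The model result is due to Afriat~\cite{Afr67}. A finite data set is consistent with utility maximisation exactly when it satisfies the {\em generalized axiom of revealed preference} ({\sc garp}); see also Varian~\cite{Var82}. The test is fast, and either outcome comes with a short explanation: a utility function or a violated cycle.

These features have made revealed preference useful in auction design. Ausubel, Cramton and Milgrom~\cite{ACM06} and Harsha et al.~\cite{HBP10} used it to define {\em activity rules}, which restrict a bidder's next bid in light of her earlier ones. Ausubel and Baranov~\cite{AB20} characterised the {\sc garp}-based rule axiomatically. A bidder who obeys this rule behaves as though she were truthful for some {\em virtual valuation function}. Boodaghians and Vetta~\cite{BV15} showed how to compute, by shortest paths, the virtual valuations that best fit a list of bids, including a minimum individually rational one.

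For welfare, however, it matters what kind of valuation fits the bids. Ascending auctions reach an efficient Walrasian equilibrium when the valuations have the {\em gross substitutes} property~\cite{KC82,GS99,Mil00}. Accordingly, the welfare guarantee outlined in~\cite[Section~4.3]{BV15} assumes that each minimum virtual valuation has this property. One would like to check that assumption from the bids or, better, to impose it by an activity rule. Is there, then, an analogue of {\sc garp} for gross substitutes?

Earlier work has mainly considered completely specified preferences. Fujishige and Yang~\cite{FY03} characterised gross substitutes by an exchange property of the whole valuation. Chambers and Echenique~\cite{CE18} characterised the whole demand correspondence of a quasilinear bidder. The closest complexity result we know is by Baldwin et al.~\cite{BGKL19}: it is coNP-complete to decide whether a list of product-mix bids is valid. Such a list determines demand at every price. An auctioneer running a clock sees demand at only a few prices, and must ask whether the rest can be filled in.

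\subsection{Our Results}
We show that no efficient analogue of {\sc garp} exists. Specifically, for a quasilinear bidder and indivisible items, deciding whether a list of bids has a gross substitutes virtual valuation is complete for nondeterministic exponential time (Theorem~\ref{thm:main}). This holds for bids that satisfy {\sc garp}, at strictly ascending and polynomially bounded integer prices. It does not rely upon ties, and it survives an additive error of one unit in the sense of~\cite{BV15}. It is also NEXP-complete to decide whether the minimum individually rational virtual valuation extends to a gross substitutes one (Theorem~\ref{thm:min}). Our instances use many items and large bundles, and their prices are not generated by any particular increment rule.

As NEXP provably differs from P, NP and coNP, the consequences are unconditional. In Section~\ref{sec:rules} we deduce that an activity rule which enforces substitutes, without obstructing truthful substitutes bidders, needs exponential time. Nor can there be polynomial size certificates in the role of Afriat's utility function or of a violated cycle.

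The slightly larger class of submodular valuations behaves very differently. When prices ascend, {\sc garp} alone yields a submodular virtual valuation (Theorem~\ref{thm:clock}). With arbitrary prices the test is EXP-complete (Theorem~\ref{thm:submod}). In summary:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Virtual valuation & Ascending prices & Arbitrary prices\\
\hline
unrestricted (known) & {\sc garp} & {\sc garp}\\
submodular & {\sc garp} & EXP-complete\\
gross substitutes & NEXP-complete & NEXP-complete\\
\hline
\end{tabular}
\end{center}

The main step, in Section~\ref{sec:poly}, shows that polynomially many values of one submodular function can force additive identities on exponentially many sets. As a by-product, it is EXP-complete to decide whether a partial set function has a submodular extension. This extension problem was studied by Seshadhri and Vondr\'ak~\cite{SV14} and by Bhaskar and Kumar~\cite{BK20}; we are not aware of an earlier determination of its complexity.

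\section{Revealed Preference and Substitutes}\label{sec:rp}
We begin with the model. We then see that, on an ascending clock, {\sc garp} delivers submodularity but not gross substitutes.

\subsection{Virtual Valuation Functions}
There is a set $N$ of $n$ indivisible items. A {\em valuation} is a non-decreasing function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A {\em history} is a list $\{(\bp_t,S_t):1\le t\le T\}$, where $\bp_t$ is a vector of non-negative rational prices and $S_t\subseteq N$ is the bundle bid for in round $t$. It is {\em ascending} if $\bp_1\le\dots\le\bp_T$. We write $\bp(S)$ for the price of a bundle $S$. Following~\cite{BV15}, for $\epsilon\ge0$ we call $v$ an {\em $\epsilon$-approximate virtual valuation} if
\begin{equation}\label{eq:fit}
v(S_t)-\bp_t(S_t)\ \ge\ v(S)-\bp_t(S)-\epsilon\qquad\text{for all $t$ and all $S\subseteq N$}\enspace.
\end{equation}
When $\epsilon=0$ it is simply a {\em virtual valuation}.

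The {\em bidding graph} has an arc of length $\bp_t(S_s)-\bp_t(S_t)$ from $S_t$ to $S_s$. Some real function satisfies~(\ref{eq:fit}) if and only if every cycle in this graph has mean length at least $-\epsilon$~\cite[Theorem~3.2]{BV15}. In the quasilinear setting, {\sc garp} is the case $\epsilon=0$. Given {\sc garp}, consider the functions on $\{S_1,\dots,S_T\}$ that satisfy~(\ref{eq:fit}) on these bundles with $\epsilon=0$, and have $v(S_t)\ge\bp_t(S_t)$ for all $t$. There is a pointwise least one, the {\em minimum individually rational virtual valuation}, and it can be found in polynomial time~\cite{BV15}.

We use the following notation. The bracket $[\,\cdot\,]$ is $1$ if the statement inside holds and $0$ otherwise. For a set function $g$, put $g(a\mid A)=g(A+a)-g(A)$. For distinct $a,b\notin A$, put
\[
\Delta_{ab}\,g(A)=g(A+a)+g(A+b)-g(A)-g(A+a+b)\enspace.
\]
Then $g$ is {\em submodular} if all these second differences are non-negative. A {\em polymatroid} is a real-valued, non-decreasing, submodular function with $g(\emptyset)=0$. Hardness always refers to polynomial time many-one reductions.

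\subsection{Submodular Valuations on a Clock}
\begin{theorem}\label{thm:clock}
An ascending history has a submodular $\epsilon$-approximate virtual valuation if and only if every cycle in its bidding graph has mean length at least $-\epsilon$.
\end{theorem}
\begin{proof}
The condition is necessary by the result quoted above. Conversely, let a real function $v$ satisfy~(\ref{eq:fit}). Define
\[
u_t=v(S_t)-\bp_t(S_t)+\epsilon\qquad\text{and}\qquad \hat v(S)=\min_t\,\{u_t+\bp_t(S)\}\enspace.
\]
Then $\hat v$ is non-decreasing and $\hat v\ge v$. Hence $\hat v(S)-\bp_t(S)\le u_t\le\hat v(S_t)-\bp_t(S_t)+\epsilon$, so $\hat v$ satisfies~(\ref{eq:fit}).

Submodularity follows by the minimisation argument of Topkis~\cite{Top78}. Let the minima for $S$ and $S'$ be attained at $s$ and $t$, where $s\le t$. As $\bp_s\le\bp_t$,
\[
\hat v(S\cup S')+\hat v(S\cap S')\ \le\ u_s+\bp_s(S\cup S')+u_t+\bp_t(S\cap S')\ \le\ \hat v(S)+\hat v(S')\enspace.
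\]
So $\hat v-\hat v(\emptyset)$ is the desired valuation. \qed
\end{proof}

\subsection{Gross Substitutes Valuations}\label{sec:gs}
A valuation has the {\em gross substitutes} property if, whenever $S$ is optimal at prices $\bp$ and $\bp'\ge\bp$, some optimal bundle at $\bp'$ contains every item of $S$ whose price is unchanged. We need three standard facts; see~\cite{FY03} and~\cite{Mur03}.
\begin{itemize}
\item[(G1)] A valuation $v$ is gross substitutes if and only if, for all bundles $S,S'$ and all $a\in S\setminus S'$, either $v(S)+v(S')\le v(S-a)+v(S'+a)$ or there is an $a'\in S'\setminus S$ with
\begin{equation}\label{eq:exchange}
v(S)+v(S')\ \le\ v(S-a+a')+v(S'+a-a')\enspace.
\end{equation}
\item[(G2)] If $v$ is gross substitutes and $|S|=|S'|$, then the second alternative always holds.
\item[(G3)] Positive multiples of matroid rank functions are gross substitutes.
\end{itemize}

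\begin{example}\label{ex:four}
Take four items $a,b,c,d$. The bidder chooses $\{a,b\}$ at prices $(1,1,1,1)$ and then $\{c,d\}$ at prices $(31,2,11,11)$. The digon has length $11$, so {\sc garp} holds. Suppose $v$ is a gross substitutes $1$-approximate virtual valuation. By (G2), and the symmetry between $c$ and $d$, we may assume that $v(ab)+v(cd)\le v(ac)+v(bd)$. But the two bids give $v(ab)\ge v(ac)-1$ and $v(cd)\ge v(bd)+8$, a contradiction.
\end{example}

The next lemma is a form of the well-known submodularity of indirect utility~\cite{AM02,Mur03}. We include the short proof.

\begin{lemma}\label{lem:indirect}
Let $v$ be gross substitutes, let $\rho\in\{0,\dots,n\}$ and let $\theta\ge0$. Then the function $u(W)=\max_{|S|=\rho}\{v(S)+\theta\,|S\cap W|\}$ is non-decreasing and submodular.
\end{lemma}
\begin{proof}
Monotonicity is clear. Take distinct $a,b\notin W$. Let $S$ attain $u(W+a+b)$ and let $S'$ attain $u(W)$. If $a\notin S\setminus S'$, use $S'$ as a candidate for $u(W+a)$ and $S$ as a candidate for $u(W+b)$. This gives $\Delta_{ab}\,u(W)\ge0$. The case $b\notin S\setminus S'$ is symmetric. Otherwise, apply~(\ref{eq:exchange}) to $a$. The bundle $S'+a-a'$ contains $a$ and the bundle $S-a+a'$ contains $b$, so these two serve as the candidates. \qed
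\end{proof}

\section{Encoding Computations by Polymatroids}\label{sec:poly}
In this section we encode a hard problem by a short table of values of an unknown polymatroid. First, Boolean constraints are converted into additive equations between polymatroids. Then each equation is enforced by a few table entries. Throughout, a function defined on the subsets of $D$ is evaluated at any other set $A$ by evaluating it at $A\cap D$.

\subsection{Dependency Formulae}
A {\em dependency formula} has a set $U$ of universal variables, a set of existential variables, and a non-empty list of clauses. Each clause is a non-empty set of literals. Each existential variable $y$ comes with a set $D_y\subseteq U$ upon which it may depend. For $x\in U$ put $D_x=\{x\}$. A literal $\ell$ and its negation $\bar\ell$ inherit the set $D_\ell$ of their variable.

We identify a truth assignment to $U$ with a subset $A\subseteq U$. A {\em fractional solution} gives each literal $\ell$ a function $F_\ell:2^{D_\ell}\to\mathbb R_{\ge0}$ such that, for all $A\subseteq U$,
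\begin{align}
F_\ell(A)+F_{\bar\ell}(A)&=1&&\text{for each literal $\ell$,}\label{eq:S1}\\
\sum\nolimits_{\ell\in C}F_\ell(A)&\ge1&&\text{for each clause $C$,}\label{eq:S2}\\
F_x(A)&=[x\in A]&&\text{for each $x\in U$.}\label{eq:S3}
\end{align}
It is a {\em Boolean solution} if all its values are integers.

\begin{lemma}\label{lem:dqbf}
{\rm(i)} It is NEXP-hard to decide whether a dependency formula has a Boolean solution. {\rm(ii)} It is EXP-hard to distinguish formulae with a Boolean solution from formulae with no fractional solution.
\end{lemma}
\begin{proof}
Part (i) is the hardness of dependency quantified Boolean formulae, due to Peterson, Reif and Azhar~\cite{PRA01}. Clause form is obtained as usual, by adding for each gate an existential variable that depends upon all of $U$.

Part (ii) is a routine tableau argument. Take a deterministic exponential time machine and an input. Form a Horn formula $\Phi$ whose variables state that a given cell holds a given symbol at a given time, where symbols also record the head and its state. Unit clauses fix the first row and the boundary, and forbid the rejecting state. Clauses with three premises describe the transitions. Then $\Phi$ is satisfiable if and only if the machine accepts.

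The variables of $\Phi$ are indexed by binary strings of polynomial length. For each sign pattern $s\in\{+,-,0\}^4$, we can construct a polynomial size circuit $\Gamma_s(\alpha_1,\dots,\alpha_4)$ that recognises the index tuples forming a clause of $\Phi$ with those signs. Here $0$ marks an unused position.

Let $U$ consist of the bits of $\alpha_1,\dots,\alpha_4$. Take existential variables $y_1,\dots,y_4$, with $y_i$ depending upon $\alpha_i$ only. Add gate variables, with their usual defining clauses, for the circuits $\Gamma_s$ and for circuits $\mathrm{EQ}_{ij}$ that test whether $\alpha_i=\alpha_j$. Finally, for all $i\ne j$ and all $s$, add the clauses
\[
\neg\mathrm{EQ}_{ij}\vee\neg y_i\vee y_j
\qquad\text{and}\qquad
\neg\Gamma_s\vee\bigvee_{i:\,s_i=+}y_i\vee\bigvee_{i:\,s_i=-}\neg y_i\enspace.
\]
A satisfying assignment of $\Phi$ gives a Boolean solution. Conversely, take a fractional solution. If all but one of the literals in a clause have value $0$, then the last has value $1$. By induction, every gate therefore takes its correct Boolean value. The first family of clauses now makes the $F_{y_i}$ copies of a single function $F$. Declare the variable with index $\alpha$ true when $F(\alpha)=1$. As $\Phi$ is Horn, the second family shows that this assignment satisfies it. \qed
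\end{proof}

\subsection{From Formulae to Polymatroid Equations}\label{sec:equations}
Fix a dependency formula. We store each Boolean function as a small perturbation of a polymatroid that has room to spare, in the spirit of Knuth's construction of many matroids~\cite{Knu74}.

Take three new elements $Z=\{w,z,z'\}$ and let $V=U\cup Z$. For $D\subseteq U$, let $\mathcal P(D)$ consist of the subsets of $D\cup Z$ of cardinality one or two, {\em other than} $\{z,z'\}$. For $A\subseteq V$, define
\[
c_P(A)=[A\cap P\ne\emptyset]\ ,\qquad h_D=\sum_{P\in\mathcal P(D)}c_P\ ,\qquad \chi(A)=[A\cap Z=\{z,z'\}]\enspace.
\]

\begin{lemma}\label{lem:perturb}
Let $F:2^D\to\{0,1\}$, and let $g=\sum_{P\in\mathcal P(D)}\kappa_Pc_P\mp\chi F$ with every $\kappa_P\ge2$. Then $g(\emptyset)=0$, $g$ is non-decreasing, and $\Delta_{ab}\,g\ge0$ whenever $\{a,b\}\neq\{z,z'\}$. Moreover,
\[
\Delta_{zz'}\,g(A)=\pm[w\notin A]\cdot F(A)\enspace.
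\]
In particular, $g$ is a polymatroid when $\chi F$ is subtracted.
\end{lemma}
\begin{proof}
Elements outside $D\cup Z$ have no effect upon $g$. Inside $D\cup Z$, the sum has all marginals at least $2$. Its second differences are at least $2$, except at the pair $\{z,z'\}$, where they vanish. As $\chi F$ takes values in $\{0,1\}$, it changes a marginal by at most $1$ and a second difference by at most $2$. The displayed formula follows from the definition of $\chi$. \qed
\end{proof}

We now define a system of unknown polymatroids. Each unknown has a ground set, which contains $Z$, and an explicit {\em reference function}. Some unknowns are called {\em fixed}; their ground sets have at most five elements. In the table, $y$ ranges over all variables, universal or existential, and $C$ over all clauses.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
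\hline
Unknown & Ground set & Reference function & \\
\hline
$o$ & $Z$ & $2h_\emptyset-\chi$ & fixed\\
$o'$ & $Z$ & $8h_\emptyset-\chi$ & fixed\\
$d_P$, for $P\in\mathcal P(U)\setminus\mathcal P(\emptyset)$ & $P\cup Z$ & $8c_P$ & fixed\\
$g_x$, for $x\in U$ & $\{x\}\cup Z$ & $4h_{\{x\}}-\chi\, c_{\{x\}}$ & fixed\\
$g_\ell$, for each other literal $\ell$ & $D_\ell\cup Z$ & $4h_{D_\ell}$ & \\
$\sigma_y$ & $V$ & $8h_{D_y}$ & \\
$\sigma_C$ & $V$ & $\sum_{\ell\in C}4h_{D_\ell}$ & \\
$s_C$ & $V$ & $\sum_{\ell\in C}4h_{D_\ell}-2h_\emptyset$ & \\
\hline
\end{tabular}
\end{center}
There are two equations for each variable and two for each clause:
\begin{align}
\sigma_y&=g_y+g_{\bar y}\ ,&\sigma_y&=o'+\sum\nolimits_{P\in\mathcal P(D_y)\setminus\mathcal P(\emptyset)}d_P\ ,\label{eq:var}\\
\sigma_C&=\sum\nolimits_{\ell\in C}g_\ell\ ,&\sigma_C&=s_C+o\enspace.\label{eq:clause}
\end{align}
The reference functions are integer polymatroids with polynomially bounded values. They satisfy the equations at every set $A$ with $\chi(A)=0$.

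A {\em standard solution} is a family of integer polymatroids that satisfies the equations at every $A\subseteq V$, and in which each unknown equals its reference function wherever $\chi=0$. The fixed unknowns must equal their reference functions everywhere.

\begin{lemma}\label{lem:standard}
If the formula has a Boolean solution then the system has a standard solution.
\end{lemma}
\begin{proof}
Give the fixed unknowns their reference functions and set $g_\ell=4h_{D_\ell}-\chi F_\ell$. By~(\ref{eq:S3}), the two definitions of $g_x$ agree. Each $g_\ell$ is a polymatroid by Lemma~\ref{lem:perturb}. Define $\sigma_y$ and $\sigma_C$ by the left-hand equations, and put $s_C=\sigma_C-o$. By~(\ref{eq:S1}) we have $\sigma_y=8h_{D_y}-\chi$, so all the equations hold.

It remains to check that $s_C$ is a polymatroid. Pick any $\ell\in C$. Then $s_C$ is the sum of
\[
g_\ell-o=4h_{D_\ell}-2h_\emptyset+\chi F_{\bar\ell}
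\]
and the polymatroids of the other literals in $C$. By Lemma~\ref{lem:perturb}, only the pair $\{z,z'\}$ needs attention. There, $\Delta_{zz'}\,s_C(A)=[w\notin A]\cdot(\sum_{\ell\in C}F_\ell(A)-1)$, which is non-negative by~(\ref{eq:S2}). \qed
\end{proof}

\subsection{From Polymatroid Equations to a Short Table}\label{sec:table}
Rename the unknowns $g_i$, for $i\in I$, with ground sets $V_i$ and reference functions $g_i^0$. Every equation has the form
\[
g_i=\sum\nolimits_{j\in J}g_j\ ,\qquad\text{where $V_i=V$, $J\neq\emptyset$ and $i\notin J$}\enspace.
\]
Give each unknown its own copy of its ground set. For $A\subseteq V$, write $A^i=\{(a,i):a\in A\cap V_i\}$ and $A^J=\bigcup_{j\in J}A^j$. We call $V^i$ a {\em block}. Add one further element $k$, called a {\em key}, for each equation. Let $E$ consist of all the blocks and keys, and put $m=|E|$.

A key will behave like a one-time pad. It is independent of each side of its equation, but given the key the two sides determine each other element by element. This forces the two sides to have the same values. The difficulty is to fit all the keys into one polymatroid, and we do so by letting any two keys determine everything. For a single key, the construction is a version of the factorisation of matroid quotients; see Higgs~\cite{Hig68}.

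Let $(g_i)$ be either a standard solution or the reference family. The number $R=\sum_ig_i(V_i)$ is the same in both cases, as $w\in V_i$. For $Y\subseteq E$, let $Y_i=\{a:(a,i)\in Y\}$. Put
\[
G(Y)=\sum_{i\in I}g_i(Y_i)\qquad\text{and}\qquad G_k(Y)=\sum_{j\in J}g_j(Y_i\cup Y_j)\enspace,
\]
where, in the second expression, $k$ is the key of the equation $g_i=\sum_{j\in J}g_j$. Now define
\begin{equation}\label{eq:f}
f(Y)=\begin{cases}
G(Y)&\text{if $Y$ contains no key,}\\
2R+G_k(Y)&\text{if $k$ is the only key in $Y$,}\\
3R&\text{if $Y$ contains at least two keys.}
\end{cases}
\end{equation}
Since $G$ and $G_k$ are non-decreasing with values in $[0,R]$, the function $f$ is non-decreasing. Set $\rho=3R=f(E)$. We write $f^0$ for the function~(\ref{eq:f}) obtained from the reference family. It can be evaluated in polynomial time, but need not be submodular.

\begin{lemma}\label{lem:glue}
For a standard solution, the function $f$ is an integer polymatroid.
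\end{lemma}
\begin{proof}
Both $G$ and $G_k$ are submodular, because each of their terms is a polymatroid composed with a map that preserves unions. So the second differences at two non-keys are non-negative.

Next take a non-key $e\notin Y$ and a key $k$. We claim that $G_k(e\mid Y)\le G(e\mid Y)$. If $e=(a,j)$ with $j\in J$, this says $g_j(a\mid Y_i\cup Y_j)\le g_j(a\mid Y_j)$, which is true. If $e=(a,i)$, then the equation gives
\[
G_k(e\mid Y)=\sum_{j\in J}g_j(a\mid Y_i\cup Y_j)\ \le\ \sum_{j\in J}g_j(a\mid Y_i)=g_i(a\mid Y_i)=G(e\mid Y)\enspace.
\]
For any other $e$ we have $G_k(e\mid Y)=0$. This proves the claim. Once two keys are present, the marginal of $e$ is zero. Hence adding a key never increases the marginal of $e$.

Finally, consider the marginal of a key. It is at least $R$ when no other key is present, lies in $[0,R]$ when one is, and is zero otherwise. So the second differences at two keys are non-negative. \qed
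\end{proof}

Our table will record the values of $f^0$ at the following sets, which we call {\em anchors}:
\begin{itemize}
\item[(a)] every subset of the block of a fixed unknown;
\item[(b)] every block and, for each equation $g_i=\sum_{j\in J}g_j$ with key $k$, the sets $V^J$, $\{k\}$, $V^i+k$ and $V^J+k$;
\item[(c)] for each such equation and each $a\in V$, the sets $\{a\}^i+k$, $\{a\}^J+k$ and $(\{a\}^i\cup\{a\}^J)+k$.
\end{itemize}
There are $O(m^2)$ anchors.

To write down bids, we will need the values along a whole chain through each anchor $X$. Order $E$ by listing $X$ and then $E\setminus X$, with the copies of $w$ first within each of the two parts. The prefixes of this order form the {\em chain} of $X$. The purpose of $w$ is to make the values on these chains independent of the solution.

\begin{lemma}\label{lem:chain}
For a standard solution, $f=f^0$ on the chain of every anchor.
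\end{lemma}
\begin{proof}
Let $Y$ be a prefix. It suffices to show that~(\ref{eq:f}) evaluates the non-fixed unknowns only at sets where $\chi=0$. This is clear if $Y$ contains every copy of $w$, so assume it does not. For an anchor of type (a), $Y$ contains no key and meets the non-fixed blocks only in copies of $w$. For type (b), $Y$ contains the copy of $w$ in every block that it meets. For type (c), the non-keys in $Y$ are all copies of $a$ or of $w$. In none of these cases does an argument contain $z$ and $z'$ without $w$. \qed
\end{proof}

In the other direction, any polymatroid that nearly matches the table nearly solves the formula.

\begin{lemma}\label{lem:decode}
Let $\theta>0$ and $\eta\ge0$. Let $f$ be any polymatroid on $E$ with $|f(X)-\theta f^0(X)|\le\eta$ for every anchor $X$, and put $g_i(A)=f(A^i)$. Then, for each literal $\ell$ and each $A\subseteq V$,
\begin{equation}\label{eq:complement}
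\big|\,g_\ell(A)+g_{\bar\ell}(A)-\theta\cdot(8h_{D_\ell}-\chi)(A)\,\big|\ \le\ 5m\eta\enspace.
\end{equation}
Furthermore, the functions $F_\ell(A)=\Delta_{zz'}\,g_\ell(A)/\theta$, for $A\subseteq D_\ell$, are non-negative and satisfy~{\rm(\ref{eq:S1})--(\ref{eq:S3})} up to an additive error of $20m\eta/\theta$.
\end{lemma}
\begin{proof}
Take an equation $g_i=\sum_{j\in J}g_j$ with key $k$, and a set $A\subseteq V$. The reference functions satisfy this equation at $V$. So~(\ref{eq:f}) gives
\begin{gather*}
f^0(V^J)=\sum\nolimits_{j\in J}f^0(V^j)\ ,\\
f^0(V^i+k)=f^0(V^i)+f^0(k)\ ,\qquad f^0(V^J+k)=f^0(V^J)+f^0(k)\enspace.
\end{gather*}
It also shows that, for each $a$, the three anchors in (c) have the same value under $f^0$.

For disjoint sets $W_1,W_2,\dots$, the quantity $\sum_rf(W_r)-f(\bigcup_rW_r)$ is non-negative and non-decreasing in each $W_r$, by submodularity. Comparing $A$ with $V$, we obtain
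\begin{align*}
0&\ \le\ \sum\nolimits_{j\in J}f(A^j)-f(A^J)\ \le\ (|J|+1)\,\eta\ ,\\
0&\ \le\ f(A^i)+f(k)-f(A^i+k)\ \le\ 3\eta\ ,\\
0&\ \le\ f(A^J)+f(k)-f(A^J+k)\ \le\ 3\eta\enspace.
\end{align*}
Now add the sets $\{a\}^J$, for $a\in A$, to $A^i+k$ one at a time. By monotonicity and submodularity,
\[
f(A^J+k)-f(A^i+k)\ \le\ \sum_{a\in A}\Big(f\big((\{a\}^i\cup\{a\}^J)+k\big)-f\big(\{a\}^i+k\big)\Big)\ \le\ 2|V|\eta\enspace.
\]
The same bound holds with $i$ and $J$ interchanged. Since $m\ge|V|+3|J|+1$, these inequalities combine to give
\[
\Big|\,g_i(A)-\sum\nolimits_{j\in J}g_j(A)\Big|\ \le\ (|J|+4+2|V|)\,\eta\ \le\ 2m\eta\enspace.
\]

By the anchors of type (a), each fixed unknown is within $\eta$ of $\theta$ times its reference function. Eliminating $\sigma_y$ from~(\ref{eq:var}) therefore gives~(\ref{eq:complement}). Eliminating $\sigma_C$ from~(\ref{eq:clause}) gives
\begin{equation}\label{eq:slack}
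\Big|\sum\nolimits_{\ell\in C}g_\ell(A)-s_C(A)-\theta\cdot(2h_\emptyset-\chi)(A)\Big|\ \le\ 5m\eta\enspace.
\end{equation}
To finish, apply $\Delta_{zz'}$ at a set $A\subseteq U$. This multiplies errors by at most four. We have $\Delta_{zz'}\,h_D(A)=0$ and $\Delta_{zz'}\,\chi(A)=-1$. Also $\Delta_{zz'}\,g_\ell(A)$ and $\Delta_{zz'}\,s_C(A)$ are non-negative, because $f$ is submodular. Thus~(\ref{eq:complement}) yields~(\ref{eq:S1}), and~(\ref{eq:slack}) yields~(\ref{eq:S2}), with the stated error. The fixed unknown $g_x$ yields~(\ref{eq:S3}). \qed
\end{proof}

\section{Gross Substitutes Virtual Valuation Functions}\label{sec:main}
We now turn the table into bids in an ascending auction.

\subsection{The Complexity of Fitting the Bids}
\begin{theorem}\label{thm:main}
It is NEXP-complete to decide whether a history has a gross substitutes virtual valuation. Moreover, it is NEXP-hard to distinguish between the following two cases:
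\begin{itemize}
\item[{\rm(i)}] for some positive multiple of a matroid rank function, every bid is the unique optimal bundle in its round;
\item[{\rm(ii)}] no gross substitutes valuation is a $1$-approximate virtual valuation.
\end{itemize}
This holds even if the history satisfies {\sc garp}, all bids have the same cardinality, and the prices are positive integers, bounded by a fixed polynomial in $n$, that all rise in every round.
\end{theorem}
\begin{proof}
For membership in NEXP, guess for each triple $(S,S',a)$ which of the inequalities in (G1) holds. Together with~(\ref{eq:fit}), monotonicity and $v(\emptyset)=0$, the guesses form a linear system in the $2^n$ values of $v$. This system can be solved in exponential time.

For hardness, take a dependency formula and construct $E$, $f^0$, $\rho$ and the anchors $X_1,\dots,X_Q$ as in Section~\ref{sec:poly}.

\smallskip\noindent{\em The history.}
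The items are $N=E\times\{1,\dots,\rho\}$. For $X\subseteq E$, let $N(X)=X\times\{1,\dots,\rho\}$. For each anchor $X_r$ and each $e\in E$, let $b_r(e)$ be the increase in $f^0$ when $e$ is added along the chain of $X_r$. These are non-negative integers with sum $\rho$. Define the bundle $B_r=\{(e,q):1\le q\le b_r(e)\}$. Then
\begin{equation}\label{eq:tight}
|B_r|=\rho\qquad\text{and}\qquad|B_r\cap N(X_r)|=f^0(X_r)\enspace.
\end{equation}
Put $\eta=\rho+1$, $\Theta=100m^2\eta$ and $\pi_t=t\,(\Theta+2)$. There are $T=2Q$ rounds. In rounds $2r-1$ and $2r$ the bid is $B_r$, and item $a$ has the prices
\begin{align*}
\bp_{2r-1}(a)&=\pi_{2r-1}-\Theta\cdot[a\in N(X_r)]-[a\in B_r]\ ,\\
\bp_{2r}(a)&=\pi_{2r}-[a\in B_r]\enspace.
\end{align*}
The unit discounts on $B_r$ serve only to break ties. Every price in round $t$ lies between $\pi_{t-1}+1$ and $\pi_t$, so the prices have the stated properties. The construction takes polynomial time.

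\smallskip\noindent{\em A Boolean solution gives case {\rm(i)}.}
By Lemmas~\ref{lem:standard}, \ref{lem:glue} and~\ref{lem:chain}, some integer polymatroid $f$ agrees with $f^0$ on all the chains. Call $S\subseteq N$ independent if $|S\cap N(X)|\le f(X)$ for all $X\subseteq E$. For any integer polymatroid, these are the independent sets of a matroid~\cite{Edm70,Hel74}. Let $\rk$ be its rank function.

The numbers $b_r(e)$ are the marginals of $f$ along a maximal chain. By submodularity, $\sum_{e\in X}b_r(e)\le f(X)$ for all $X$, so $B_r$ is independent. By~(\ref{eq:tight}), it is a basis, and no basis contains more items of $N(X_r)$. Hence $B_r$ is the unique cheapest basis in rounds $2r-1$ and $2r$.

Take $v=(\pi_T+1)\cdot\rk$. All prices lie strictly between $0$ and $\pi_T+1$. Thus a dependent bundle is improved by dropping a redundant item, and an independent bundle that is not a basis is improved by extending it. The optimal bundles are therefore exactly the cheapest bases, as required.

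\smallskip\noindent{\em If case {\rm(ii)} fails, there is a Boolean solution.}
Let $v$ be a gross substitutes $1$-approximate virtual valuation. For $\theta\ge0$ and $X\subseteq E$, define
\[
u_\theta(X)=\max_{|S|=\rho}\,\{v(S)+\theta\,|S\cap N(X)|\}\qquad\text{and}\qquad f_\theta(X)=u_\theta(X)-\max_{|S|=\rho}v(S)\enspace.
\]
By Lemma~\ref{lem:indirect}, each $f_\theta$ is a polymatroid on $E$. Apply~(\ref{eq:fit}) in rounds $2r-1$ and $2r$ to a bundle $S$ of cardinality $\rho$. The terms $\pi_t$ cancel, and the unit discounts contribute at most $\rho$. So
\[
v(S)+\theta\,|S\cap N(X_r)|\ \le\ v(B_r)+\theta f^0(X_r)+\eta
\]
for $\theta=\Theta$ and for $\theta=0$, and hence for every $\theta$ in between. As $B_r$ is itself a candidate in the maximum, we get $0\le u_\theta(X_r)-v(B_r)-\theta f^0(X_r)\le\eta$. Subtracting the case $\theta=0$ gives
\[
|f_\theta(X_r)-\theta f^0(X_r)|\ \le\ \eta\qquad\text{for all $0\le\theta\le\Theta$}\enspace.
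\]
Thus Lemma~\ref{lem:decode} applies to both $f_\Theta$ and $f_{\Theta/2}$. Let $F_\ell$ be the functions that it produces from $f_\Theta$.

We claim that these functions are nearly integral. This is where indivisibility is used. Fix a literal $\ell$ and a set $A\subseteq V$, and let $A^\ell$ be the copy of $A$ in the block of $g_\ell$. Put $\gamma(\theta)=f_\theta(A^\ell)$. This is a maximum of affine functions of $\theta$ with integer slopes, and $\gamma(0)=0$. By convexity,
\[
\delta=\gamma(\Theta)-2\gamma(\Theta/2)\ \ge\ 0\enspace.
\]
The corresponding quantity $\bar\delta$ for the literal $\bar\ell$ is also non-negative. Applying~(\ref{eq:complement}) at $\Theta$ and at $\Theta/2$ gives $\delta+\bar\delta\le15m\eta$. Hence $\delta\le15m\eta$.

Let $\lambda$ be the integer slope of an affine function that attains the maximum at $\Theta/2$. This function is at most $\gamma$ at $0$ and at $\Theta$, so
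\[
\gamma(\Theta/2)\ \le\ \lambda\,\Theta/2\ \le\ \gamma(\Theta)-\gamma(\Theta/2)\enspace.
\]
Equivalently, $|\gamma(\Theta)-\lambda\Theta|\le\delta$. Each value of $F_\ell$ is a signed sum of four numbers of the form $\gamma(\Theta)/\Theta$. It therefore lies within $60m\eta/\Theta<1/2$ of an integer, proving the claim.

Round every value of every $F_\ell$ to the nearest integer. The rounded functions are non-negative, and each is still a function on the subsets of $D_\ell$. Each constraint in~(\ref{eq:S1})--(\ref{eq:S3}) involves at most $m$ values, so it now holds up to an error of at most $(20m+60m^2)\,\eta/\Theta<1$. Both sides are integers, so it holds exactly. We have found a Boolean solution.

\smallskip
Finally, test the history for {\sc garp}. If it fails, then case (i) is impossible and the formula has no Boolean solution. In that event, output Example~\ref{ex:four} instead. The theorem now follows from Lemma~\ref{lem:dqbf}(i). \qed
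\end{proof}

Observe that the same hardness holds for every class of valuations that contains the multiples of matroid rank functions and lies within gross substitutes.

\subsection{The Minimum Individually Rational Virtual Valuation}
The welfare argument of~\cite{BV15} concerns one particular virtual valuation, whose values on the bids are easy to compute. Knowing these values does not help.

\begin{theorem}\label{thm:min}
Given an ascending history that satisfies {\sc garp}, it is NEXP-complete to decide whether some gross substitutes virtual valuation agrees, on the bids, with the minimum individually rational virtual valuation.
\end{theorem}
\begin{proof}
For membership, add the prescribed values to the linear system above. For hardness, use the same history without the unit discounts $[a\in B_r]$, again replacing it by Example~\ref{ex:four} if it violates {\sc garp}. As before, any gross substitutes virtual valuation yields a Boolean solution.

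Conversely, given a Boolean solution, take $v=\pi_T\cdot\rk$. No price exceeds $\pi_T$, so every cheapest basis is optimal. Thus $v$ is a virtual valuation. It is individually rational and gives every bid the value $\rho\,\pi_T$. Let $\omega$ be any individually rational virtual valuation. In round $2r$ all items have the same price, so $\omega(B_r)\ge\omega(B_Q)$. Individual rationality in the last round gives $\omega(B_Q)\ge\rho\,\pi_T$. Hence $v$ is minimum on the bids. \qed
\end{proof}

\section{Bidding Rules for Substitutes}\label{sec:rules}
We now return to auction design, and then consider two related tests.

\subsection{Activity Rules and Certificates}
An {\em activity rule} is a deterministic algorithm that reads a history and accepts or rejects its latest bid. Say that it {\em enforces substitutes} if it has two properties on ascending histories. First, it accepts every bid of a truthful bidder with a gross substitutes valuation. Second, if it accepts every bid in a history, then that history has a gross substitutes $1$-approximate virtual valuation.

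\begin{corollary}\label{cor:rule}
There is a constant $c>0$ such that no activity rule that enforces substitutes runs in time $O(2^{L^c})$ on histories of encoding length $L$.
\end{corollary}
\begin{proof}
Running such a rule on each prefix of a history separates the two cases of Theorem~\ref{thm:main}. By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^s)$ on inputs of length $s$. The theorem reduces this language to histories of length at most $s^d$, for some constant $d$ and all large $s$. Take $c=1/(2d)$. \qed
\end{proof}

One might hope to shift the work elsewhere. The bidder could be asked to justify her bids, or the auctioneer to exhibit a violation. Neither can be done concisely.

\begin{corollary}\label{cor:cert}
The set of ascending histories that have a gross substitutes virtual valuation is in neither NP nor coNP.
\end{corollary}
\begin{proof}
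Membership in NP would give $\mathrm{NEXP}=\mathrm{NP}$, contradicting the nondeterministic time hierarchy theorem~\cite{Coo73}. Membership in coNP would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then $\mathrm{NP}=\mathrm{coNP}$, and we reach the same contradiction. \qed
\end{proof}

In particular, no family of forbidden patterns characterises these histories if the patterns, like negative cycles, have polynomial size and can be checked in polynomial time.

\subsection{Related Tests}
\subsubsection{Submodular Valuations without a Clock.}
By Theorem~\ref{thm:clock}, the {\sc garp}-based rule already enforces submodularity in an ascending auction. This depends entirely upon the order of the prices.

\begin{theorem}\label{thm:submod}
For arbitrary prices, it is EXP-complete to decide whether a history has a submodular virtual valuation.
\end{theorem}
\begin{proof}
The question is a linear program of exponential size, so it is in EXP. For hardness, let the items be the elements of $E$. For each step from $Y$ to $Y+e$ in the chain of an anchor, create two rounds with the same prices. The items of $Y$ are free, the item $e$ costs $f^0(e\mid Y)$, and every other item costs $\rho$. The two bids are $Y$ and $Y+e$.

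Suppose the formula has a Boolean solution, and let $f$ be the polymatroid of Lemma~\ref{lem:glue}. Under $f$, nothing is lost by taking all the free items and dropping every item outside $Y+e$. By Lemma~\ref{lem:chain}, the two remaining bundles $Y$ and $Y+e$ are equally profitable. So $f$ is a submodular virtual valuation.

Conversely, the two bids force any virtual valuation $v$ to have $v(e\mid Y)=f^0(e\mid Y)$. Summing along the chains, $v=f^0$ on the anchors. If $v$ is submodular, then Lemma~\ref{lem:decode} with $\theta=1$ and $\eta=0$ gives a fractional solution. Now apply Lemma~\ref{lem:dqbf}(ii). \qed
\end{proof}

\subsubsection{Sealed Package Bids.}
In a sealed-bid round, a bidder reports values for a list of bundles. The corresponding test asks whether this partial function can be extended.

\begin{corollary}\label{cor:extension}
Given a list of sets with integer values, it is EXP-complete to decide whether a submodular function takes these values. It is NEXP-complete to decide whether a matroid rank function does.
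\end{corollary}
\begin{proof}
Membership follows by solving a linear program, and by guessing the rank function, respectively.

For the first problem, prescribe the values of $f^0$ on the anchors, which include the empty set. Also prescribe the value $\rho$ on $E$ and on every set $E-e$. There are at least four keys, so a Boolean solution gives an extension by Lemmas~\ref{lem:standard}, \ref{lem:glue} and~\ref{lem:chain}. Conversely, a submodular extension has $f(e\mid E-e)=0$ for all $e$. It is therefore a polymatroid, and Lemma~\ref{lem:decode} gives a fractional solution.

For the second problem, prescribe $\rk(N(X))=f^0(X)$ for each anchor $X$. A Boolean solution gives such a matroid, as in the proof of Theorem~\ref{thm:main}. Conversely, given such a matroid, $X\mapsto\rk(N(X))$ is an integer polymatroid. Lemma~\ref{lem:decode} with $\theta=1$ and $\eta=0$ then gives a Boolean solution. Both claims follow from Lemma~\ref{lem:dqbf}. \qed
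\end{proof}

\end{document}
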